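# Short convergence proofs for weak discrete gradient and partitioned Runge–Kutta discretizations of accelerated gradient flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ushiyama, Sato and Matsuo give convergence rates for four discretizations of accelerated gradient flows: two weak discrete gradient (wDG) schemes, for convex and for strongly convex functions, and two partitioned Runge–Kutta-type schemes for smooth strongly convex functions. We derive all four rates, under the original step-size restrictions, from a single one-step inequality. A shift of the discrete gradient eliminates one of the three wDG parameters, and placing the origin at the intermediate point leaves one short identity to check for each scheme. For the Runge–Kutta schemes, this replaces several pages of estimates. We also correct the constants in the two wDG bounds, which fail in general as printed.

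**Keywords** Convex optimization · Lyapunov function · Discrete gradient · Partitioned Runge–Kutta method

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d} f(x)$$

for a convex function $f$ with a minimizer $x^*$ and minimum value $f^*$. Since the work of Su–Boyd–Candès [1], accelerated methods for this problem have often been studied through ordinary differential equations and their Lyapunov functions (e.g., [2]). Two such equations are

$$\dot x=\frac2t(v-x),\qquad \dot v=-\frac t2\nabla f(x)\qquad(\text{convex case}),\tag{1}$$

$$\dot x=\sqrt\mu\,(v-x),\qquad \dot v=\sqrt\mu\,(x-v-\nabla f(x)/\mu)\qquad(\mu\text{-strongly convex case}).\tag{2}$$

Ushiyama–Sato–Matsuo [3] introduced the weak discrete gradient (wDG) in order to discretize them without losing their rates. Their later paper [4] has no single main theorem. Its central guarantees are two wDG rates quoted from [3] (Propositions 2 and 3 in [4]) and the rates of two Runge–Kutta-type methods, pRK and pRK2. The latter fall outside the wDG theorems and are proved by two long computations in [4, Appendix A].

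We prove all four results from the definitions, by settling the following three issues.

1. **The third wDG parameter:** A wDG has parameters $(\alpha,\beta,\gamma)$. We show that $\gamma$ can be removed without changing the iterates of the strongly convex scheme.
2. **A common one-step estimate:** We bound the change of the Lyapunov function by one quadratic form, in which neither $f$ nor $x^*$ appears.
3. **The Runge–Kutta rates:** We show that this form is nonpositive for pRK by a difference of squares, and for pRK2 by completing one square.

Section 2 states the results, Sect. 3 proves them, and Sect. 4 returns to the three issues.

Several ingredients are known. The weighted sum of inequalities in Lemma 2 is the standard device in estimate-sequence and potential-function proofs of acceleration [2, 5–8]. Inequality (9) is what the inexact oracle of Devolder–Glineur–Nesterov [9] provides when its error is zero. The removal of $\gamma$ is a wDG analogue of transferring strong convexity between the two terms of a composite objective; see Briceño-Arias [10] for the invariance of FISTA under such transfers. The schemes, the Lyapunov functions and the rates are due to [3, 4]. Our contribution is the reduction of all four schemes to one estimate, and the short identities that finish the proofs.

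Throughout, $h>0$ is the step size and $(x^{(0)},v^{(0)})=(x_0,v_0)$. For implicit schemes, the results apply to any sequence that satisfies the equations. As in [4], a differentiable $f$ is $\mu$-strongly convex and $L$-smooth if, for all $y,z$,

$$\frac\mu2\|y-z\|^2\le f(y)-f(z)-\langle\nabla f(z),y-z\rangle\le\frac L2\|y-z\|^2.\tag{3}$$

## 2 Preliminary: target methods and their rates

### 2.1 wDG methods

**Definition 1** (Weak discrete gradient [3]) Let $\alpha\ge0$ and $\beta+\gamma\ge0$. A map $\bar\nabla f:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ is a wDG of $f$ with parameters $(\alpha,\beta,\gamma)$ if $\bar\nabla f(z,z)=\nabla f(z)$ and

$$f(y)-f(w)\le\langle\bar\nabla f(y,z),y-w\rangle+\alpha\|y-z\|^2-\beta\|w-z\|^2-\gamma\|y-w\|^2\tag{4}$$

for all $w,y,z\in\mathbb R^d$.

Only (4) will be used. The first theorem treats the discretization of (1). We have cleared denominators so that the scheme is also defined at $k=0$.

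**Theorem 1** (Convex case, cf. Proposition 2 in [4]) *Let $\bar\nabla f$ be a wDG with $\beta,\gamma\ge0$. Put $A_k=(kh)^2$ and $a_k=A_{k+1}-A_k$, and suppose that*

$$\begin{cases}A_k(x^{(k+1)}-x^{(k)})=a_k(v^{(k+1)}-x^{(k+1)}),\\[2pt] v^{(k+1)}-v^{(k)}=-\dfrac{a_k}4\,\bar\nabla f(x^{(k+1)},z^{(k)}),\\[4pt] A_{k+1}(z^{(k)}-x^{(k)})=a_k(v^{(k)}-x^{(k)}).\end{cases}\tag{5}$$

*If $2\alpha h^2\le1$, then for $k\ge1$,*

$$f(x^{(k)})-f^*\le\frac{2\|v_0-x^*\|^2}{A_k}.$$

For the discretizations of (2), we write

$$\tau=\sqrt\mu\,h,\qquad E^{(k)}=f(x^{(k)})-f^*+\frac\mu2\|v^{(k)}-x^*\|^2 .$$

Every bound on $E^{(k)}$ is also a bound on $f(x^{(k)})-f^*$.

**Theorem 2** (Strongly convex case, cf. Proposition 3 in [4]) *Let $\bar\nabla f$ be a wDG with $\beta+\gamma>0$. Put $\mu=2(\beta+\gamma)$ and $L=2(\alpha+\gamma)$, and suppose that*

$$\begin{cases}x^{(k+1)}-x^{(k)}=\tau(v^{(k+1)}-x^{(k+1)}),\\[2pt] v^{(k+1)}-v^{(k)}=\tau\left(\dfrac{\beta z^{(k)}+\gamma x^{(k+1)}}{\beta+\gamma}-v^{(k+1)}-\dfrac{\bar\nabla f(x^{(k+1)},z^{(k)})}{\mu}\right),\\[6pt] z^{(k)}-x^{(k)}=\tau(x^{(k)}+v^{(k)}-2z^{(k)}).\end{cases}\tag{6}$$

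*If $(\sqrt L-\sqrt\mu)h\le1$, then*

$$E^{(k)}\le(1+\tau)^{-k}E^{(0)}.$$

*In particular, if $L>\mu$ and $h=1/(\sqrt L-\sqrt\mu)$, then*

$$f(x^{(k)})-f^*\le\left(1-\sqrt{\frac{\beta+\gamma}{\alpha+\gamma}}\right)^k\Big(f(x_0)-f^*+(\beta+\gamma)\|v_0-x^*\|^2\Big).$$

Two constants differ from those printed in [4].

- Proposition 2 there has $x_0$ in place of $v_0$. Theorem 1 gives that bound when $v_0=x_0$.
- Proposition 3 there has $\beta\|v_0-x^*\|^2$ in place of $(\beta+\gamma)\|v_0-x^*\|^2$. Theorem 2 implies that bound when $\gamma\le0$.

Outside these cases the printed bounds can fail, as Appendix A shows. The rates and the step-size ranges are unaffected.

### 2.2 Partitioned Runge–Kutta methods

The method pRK is

$$\begin{cases}z^{(k)}-x^{(k)}=\frac\tau2(v^{(k)}-z^{(k)}),\\[2pt] v^{(k+1)}-v^{(k)}=\tau\big(z^{(k)}-v^{(k+1)}-\nabla f(z^{(k)})/\mu\big),\\[2pt] x^{(k+1)}-z^{(k)}=\frac\tau2(v^{(k+1)}-z^{(k)}),\end{cases}\tag{7}$$

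and its modification pRK2 is

$$\begin{cases}z^{(k)}-x^{(k)}=\left(1-\frac\tau2\right)\tau(v^{(k)}-z^{(k)}),\\[2pt] v^{(k+1)}-v^{(k)}=\tau\big(z^{(k)}-\frac12v^{(k)}-\frac12v^{(k+1)}-\nabla f(z^{(k)})/\mu\big),\\[2pt] x^{(k+1)}-z^{(k)}=\frac{\tau^2}2(v^{(k+1)}-z^{(k)})+\left(1-\frac\tau2\right)\tau(v^{(k+1)}-v^{(k)}).\end{cases}\tag{8}$$

**Theorem 3** (cf. Sect. 3.1 and Appendix A in [4]) *Let $f$ be $L$-smooth and $\mu$-strongly convex with $\mu>0$.*

1. *If $h\le4\sqrt\mu/L$, then pRK satisfies*
$$E^{(k)}\le(1+\tau)^{-k}E^{(0)}.$$
2. *If $Lh^2\le1+\sqrt\mu\,h$, and in particular if $h\le1/\sqrt L$, then pRK2 satisfies*
$$E^{(k)}\le\left(\frac{1-\tau/2}{1+\tau/2}\right)^kE^{(0)}.$$

## 3 Convergence analysis

### 3.1 One-step estimate

Every scheme will be analyzed through a vector $g$ such that

$$f(y)-f(w)\le\langle g,y-w\rangle+\frac L2\|y-z\|^2-\frac\mu2\|w-z\|^2\qquad\text{for all }w.\tag{9}$$

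Taking $w=y\ne z$ shows that $L\ge\mu$ whenever (9) is available for all pairs $(y,z)$.

**Lemma 1** *Inequality (9) holds for all $y,z$ in each of the following cases.*

1. *$f$ satisfies (3), and $g=\nabla f(z)$.*
2. *$\bar\nabla f$ is a wDG with $\beta,\gamma\ge0$, and $g=\bar\nabla f(y,z)$, $L=2\alpha$, $\mu=0$.*
3. *$\bar\nabla f$ is any wDG, and $g=\bar\nabla f(y,z)-2\gamma(y-z)$, $L=2(\alpha+\gamma)$, $\mu=2(\beta+\gamma)$.*

*Proof* For Item 1, subtract the lower bound (3) at $w$ from the upper bound at $y$. For Item 2, drop the last two terms of (4). For Item 3, substitute into (4) the identity

$$\|y-w\|^2=2\langle y-z,y-w\rangle-\|y-z\|^2+\|w-z\|^2.\qquad\square$$

The schemes and their Lyapunov functions are invariant under translation. When analyzing step $k$, we may therefore **take $z^{(k)}$ as the origin**. We write $x,v,x_+,v_+$ for $x^{(k)},v^{(k)},x^{(k+1)},v^{(k+1)}$ in these coordinates.

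**Lemma 2** *Let $g$ satisfy (9) at $(y,z)=(x_+,0)$ with $\mu\ge0$. Let $A,a,B\ge0$, put $A_+=A+a$ and $B_+=B+\mu a$, and suppose that*

$$B_+v_+=Bv-ag.\tag{10}$$

*Then*

$$A_+(f(x_+)-f^*)+\frac{B_+}2\|v_+-x^*\|^2\le A(f(x)-f^*)+\frac B2\|v-x^*\|^2+\frac R2,$$

*where*

$$R=2\langle g,A_+x_+-Ax\rangle+LA_+\|x_+\|^2+B_+\|v_+\|^2-B\|v\|^2.\tag{11}$$

*Proof* Add $A$ times (9) at $w=x$ to $a$ times (9) at $w=x^*$, and drop the term $-\frac{\mu A}2\|x\|^2$. This gives

$$A_+(f(x_+)-f^*)-A(f(x)-f^*)\le\langle g,A_+x_+-Ax\rangle+\frac{LA_+}2\|x_+\|^2-a\langle g,x^*\rangle-\frac{\mu a}2\|x^*\|^2.$$

Expanding the squares and using (10), we also have

$$\frac{B_+}2\|v_+-x^*\|^2-\frac B2\|v-x^*\|^2=\frac{B_+}2\|v_+\|^2-\frac B2\|v\|^2+a\langle g,x^*\rangle+\frac{\mu a}2\|x^*\|^2.$$

Add the two lines. The terms involving $x^*$ on the right cancel. $\square$

It remains to check that $R\le0$ for each scheme.

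For Theorems 2 and 3, we divide $f$ and $g$ by $\mu$, keeping $\tau$ fixed. The constants $(L,\mu)$ in (9) become $(\kappa,1)$, where $\kappa=L/\mu\ge1$. We then take $B=A$, so that $B_+=A_+$. With this normalization, Lemma 2 reads

$$A_+v_+=Av-ag\ \text{ and }\ R\le0\quad\Longrightarrow\quad A_+E^{(k+1)}\le AE^{(k)}.\tag{12}$$

### 3.2 Convergence analysis for the wDG methods

*Proof of Theorem 1* Take $g$ from Item 2 of Lemma 1, with $A=A_k$, $a=a_k$ and $B=B_+=4$. The three equations of (5) read

$$A_+x_+-Ax=av_+,\qquad ag=4(v-v_+),\qquad Ax=-av.$$

Thus (10) holds and $A_+x_+=a(v_+-v)$. Substituting into (11), we get

$$R=\left(\frac{2\alpha a^2}{A_+}-4\right)\|v_+-v\|^2 .$$

This is nonpositive, because $a^2/A_+=h^2(2k+1)^2/(k+1)^2\le4h^2$ and $2\alpha h^2\le1$. Hence $A_k(f(x^{(k)})-f^*)+2\|v^{(k)}-x^*\|^2$ is nonincreasing. Its initial value is $2\|v_0-x^*\|^2$. $\square$

*Proof of Theorem 2* Take $g$ from Item 3 of Lemma 1. The shift in $g$ absorbs the term $\gamma x^{(k+1)}/(\beta+\gamma)$, so the second equation of (6) becomes $v_+-v=-\tau(v_++g)$ after normalization. Put

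$$a=\frac{\tau}{1+\tau},\qquad A=\frac1{1+\tau},\qquad A_+=1.$$

The three equations of (6) then read

$$x_+-Ax=av_+,\qquad v_+=Av-ag,\qquad x=-av.$$

Hence $x_+=-a^2g$. Moreover, $2a\langle g,v_+\rangle+\|v_+\|^2=\|Av\|^2-a^2\|g\|^2$, so

$$R=a^2(\kappa a^2-1)\|g\|^2-aA\|v\|^2.$$

The step-size condition says $\tau(\sqrt\kappa-1)\le1$, that is, $a\le1/\sqrt\kappa$. Thus $R\le0$, and (12) applies. When $h=1/(\sqrt L-\sqrt\mu)$, the contraction factor is $A=1-1/\sqrt\kappa$. $\square$

### 3.3 Convergence analysis for pRK and pRK2

In this subsection, $g$ is taken from Item 1 of Lemma 1 and normalized as above.

*Proof of Theorem 3, Item 1* Put $A=1$, $a=\tau$ and $A_+=1+\tau$. Scheme (7) reads

$$x=-\frac\tau2v,\qquad \tau g=v-A_+v_+,\qquad x_+=\frac\tau2v_+.$$

The first term of (11) is a difference of squares:

$$2\langle g,A_+x_+-Ax\rangle=\langle v-A_+v_+,\;v+A_+v_+\rangle=\|v\|^2-A_+^2\|v_+\|^2 .$$

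Therefore

$$R=\tau A_+\left(\frac{\kappa\tau}4-1\right)\|v_+\|^2.$$

The step-size condition says $\kappa\tau\le4$, so $R\le0$ and (12) applies. $\square$

*Proof of Theorem 3, Item 2* The step-size condition says $\kappa\tau^2\le1+\tau$. Since $\kappa\ge1$, it forces $\tau<2$. Put $A=1-\tau/2\in(0,1)$, $a=\tau$, $A_+=1+\tau/2$ and $u=Av$. Scheme (8) reads

$$x=-\tau u,\qquad \tau g=u-A_+v_+,\qquad x_+=\tau(v_+-u).$$

Thus $A_+x_+-Ax=\tau(A_+v_+-\tau u)$. Using $2A_+-1=1+\tau$, we complete the square:

$$\begin{aligned}2\langle g,A_+x_+-Ax\rangle+A_+\|v_+\|^2&=2\langle u-A_+v_+,\;A_+v_+-\tau u\rangle+A_+\|v_+\|^2\\&=-A_+(1+\tau)\|v_+-u\|^2+\left(1-\frac\tau2+\frac{\tau^2}2\right)\|u\|^2.\end{aligned}$$

The other terms of (11) are $\kappa\tau^2A_+\|v_+-u\|^2$ and $-\|u\|^2/A$. Since $1/A=1+\tau/(2A)$, we obtain

$$R=A_+(\kappa\tau^2-1-\tau)\|v_+-u\|^2-\frac\tau2\left(\frac1A+1-\tau\right)\|u\|^2.$$

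The first term is nonpositive by the step-size condition. The second is nonpositive because $1/A>1$ and $\tau<2$. Hence (12) applies. $\square$

## 4 Summary and discussions

### 4.1 Issue 1: the third wDG parameter

By Item 3 of Lemma 1, the map $\bar\nabla f(y,z)-2\gamma(y-z)$ is a wDG with parameters $(\alpha+\gamma,\beta+\gamma,0)$, and it generates the same iterates in (6). In the original coordinates and scale, with $a=\tau/(1+\tau)$, the relations in the proof of Theorem 2 give

$$x^{(k+1)}=z^{(k)}-\frac{a^2}{\mu}\,g^{(k)},\qquad z^{(k+1)}=x^{(k+1)}+\frac{1-a}{1+a}\,(x^{(k+1)}-x^{(k)}),$$

where $g^{(k)}$ is the shifted wDG at $(x^{(k+1)},z^{(k)})$. This is Nesterov's constant-momentum iteration [5] with $g^{(k)}$ in place of the gradient. Sakabe [11] observes a related coincidence for the explicit convex scheme.

The simplification of Theorem 2 lies in this reduction. After one identity, the theorem for all wDGs, explicit or implicit, requires only the calculation for Nesterov's method with exact gradients. For Theorem 1, the calculation is the classical one (cf. [6]), and we claim no simplification of it.

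### 4.2 Issue 2: a common one-step estimate

Lemma 2 uses only the update of $v$, which has the form (10) in all four schemes. The choices of $z^{(k)}$ and $x^{(k+1)}$ matter only for the sign of $R$.

The proof of Theorem 3 uses the gradient only through (9). That theorem therefore also holds for any wDG with $\beta+\gamma>0$, provided that $\nabla f(z^{(k)})$ in (7) and (8) is replaced by $g^{(k)}$, with $L=2(\alpha+\gamma)$ and $\mu=2(\beta+\gamma)$.

### 4.3 Issue 3: the Runge–Kutta rates

The only earlier proof of these two rates known to us is [4, Appendix A]. It first obtains a decrease in terms of $f(z^{(k)})$ and then converts this value to $f(x^{(k)})$ and $f(x^{(k+1)})$. The conversion takes a second round of smoothness estimates and leaves three coefficient conditions for each method.

Lemma 2 gives $f(x^{(k)})$ and $f(x^{(k+1)})$ their final weights at the outset, so no conversion is needed. For pRK, $R$ is a multiple of a single square. For pRK2, it is a combination of two.

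The range $Lh^2\le1+\sqrt\mu\,h$ is slightly wider than the one stated in [4], although the same polynomial occurs in the intermediate conditions there. That appendix also explores auxiliary parameter families on the way to (7) and (8). We have treated only the two resulting methods.

## 5 Concluding remarks

The four convergence rates follow from two applications of inequality (9) per step and an explicit formula for $R$. No result of [3] or [4] is used in the proofs. Any other discretization that satisfies (9) and (10) can be tested in the same way, by computing the sign of (11).

## Appendix A Counterexamples to the printed constants

Let $d=1$, $f(x)=x^2/2$ and $h=1$, so that $x^*=0$ and $f^*=0$.

**Convex case.** The map $\bar\nabla f(y,z)=z$ satisfies (4), with equality, for $(\alpha,\beta,\gamma)=(1/2,1/2,0)$, and $h=1$ is admissible. For $x_0=0$ and $v_0=1$, scheme (5) gives $z^{(0)}=1$ and $x^{(1)}=v^{(1)}=3/4$. Hence

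$$f(x^{(1)})-f^*=\frac9{32}>0=\frac{2\|x_0-x^*\|^2}{A_1}.$$

Thus $v_0$ cannot be replaced by $x_0$ in Theorem 1.

**Strongly convex case.** The map $\bar\nabla f(y,z)=y$ satisfies (4), with equality, for $(\alpha,\beta,\gamma)=(0,0,1/2)$. Here $L=\mu=1$, so every step size is admissible, and $\tau=1$. For $x_0=v_0=1$, scheme (6) gives $v^{(1)}=1/2$ and $x^{(1)}=3/4$. Hence

$$f(x^{(1)})-f^*=\frac9{32}>\frac14=\frac{f(x_0)-f^*+\beta\|v_0-x^*\|^2}{1+\tau}.$$

Thus the coefficient $\mu/2=\beta+\gamma$ in $E^{(0)}$ cannot be replaced by $\beta$ in Theorem 2, even when $v_0=x_0$.

## References

1. Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. In: Advances in Neural Information Processing Systems, vol. 27 (2014)
2. Wilson, A.C., Recht, B., Jordan, M.I.: A Lyapunov analysis of accelerated methods in optimization. J. Mach. Learn. Res. **22**(113), 1–34 (2021)
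3. Ushiyama, K., Sato, S., Matsuo, T.: A unified discretization framework for differential equation approach with Lyapunov arguments for convex optimization. In: Advances in Neural Information Processing Systems, vol. 36 (2023). Earlier version: arXiv:2302.07404
4. Ushiyama, K., Sato, S., Matsuo, T.: Properties and practicability of convergence-guaranteed optimization methods derived from weak discrete gradients. Numer. Algorithms (2024)
5. Nesterov, Y.: Lectures on Convex Optimization. Springer, Cham (2018)
6. Tseng, P.: On accelerated proximal gradient methods for convex-concave optimization. Manuscript (2008)
7. Bansal, N., Gupta, A.: Potential-function proofs for first-order methods. arXiv:1712.04581 (2017)
8. d'Aspremont, A., Scieur, D., Taylor, A.: Acceleration methods. arXiv:2101.09545 (2021)
9. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods with inexact oracle: the strongly convex case. CORE Discussion Paper 2013/16 (2013)
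10. Briceño-Arias, L.M.: Lyapunov analysis for FISTA under strong convexity. arXiv:2506.11785 (2025)
11. Sakabe, K.: Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618 (2026)
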